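# Faster Provably Robust Boosting via Monotone Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting is a standard route to tree ensembles with provable adversarial robustness. Given base learners with adversarial edge $\gamma$, the PRAdaBoost of Guo et al. (2022) has training adversarial $0/1$ loss at most $\exp(-2\gamma^2T)$ after $T$ rounds. This work shows that the exponent can grow quadratically in $T$ under the same weak learning assumption. We introduce Provably Robust Monotone Boosting (PRMonoBoost), whose convergence bound has the PRAdaBoost bound as a special case. On $n$ examples it reaches loss $\alpha\ge 1/n$ within $O(\sqrt{\ln n\,\ln(1/\alpha)}\,\ln\ln n/\gamma)$ rounds. For decision trees in $\mathbb R^d$, the dependence on $\ln n$ can be replaced by $d$, up to logarithmic factors. A lower bound against arbitrary aggregation rules shows that the round complexity of PRMonoBoost is optimal up to a factor $O(\ln\ln n)$ when $n\ge(16/\gamma)^2$.

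## 1. Introduction

Small changes to an input can reverse the prediction of a tree ensemble, and deciding whether such a change exists is NP-hard (Kantchelian et al., 2016). Provably robust boosting avoids this difficulty by certifying each tree separately and combining the certificates (Andriushchenko & Hein, 2019). Every round trains a new robust tree, so the number of rounds is a basic measure of cost.

Guo et al. (2022, Theorem 4.1) bounded the training adversarial loss of PRAdaBoost by $\exp(-2\sum_t\gamma_t^2)$, where $\gamma_t$ is the edge of the $t$-th tree. This is the rate of AdaBoost (Freund & Schapire, 1997), and its order cannot be improved uniformly over all sample sizes (Freund, 1995). For a given sample without perturbations, Alon et al. (2023) reached zero loss in $O(\ln n/\gamma)$ rounds by giving up weighted voting. We show that neither rate is optimal in general, even under adversarial perturbations. Table 1 compares the bounds.

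*Table 1.* Rounds needed for training loss $\alpha\ge1/n$ with edge $\gamma$, where $L=\ln(1/\alpha)$. The range of the lower bound is given in Section 5.

| Methods | Number of rounds | Prov. robustness |
|---|---|---|
| PRMonoBoost (this work) | $O\big(\min\{L/\gamma^2,\ \sqrt{L\ln n}\,\ln(2\ln n/L)/\gamma\}\big)$ | ✓ |
| PRAdaBoost (Guo et al., 2022) | $O(L/\gamma^2)$ | ✓ |
| Graph separation (Alon et al., 2023) | $O(\ln n/\gamma)$ | ✗ |
| AdaBoost (Freund & Schapire, 1997) | $O(L/\gamma^2)$ | ✗ |
| Lower bound (this work) | $\Omega\big(\min\{L/\gamma^2,\ \sqrt{L\ln n}/\gamma\}\big)$ | |

The contributions are as follows.

- We combine robust base learners by a monotone rule, which can be certified one tree at a time. Its training adversarial loss is controlled by the largest matching in a conflict graph.
- We propose PRMonoBoost, which weights the examples by maximizing a concave information potential on this graph. Our main theorem bounds its loss in terms of $\sum_t\gamma_t$ as well as $\sum_t\gamma_t^2$.
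- We prove a nearly matching lower bound for every boosting algorithm. The two bounds agree up to a constant when the target loss is polynomially small in $n$.

Section 2 fixes the notation. Section 3 describes the aggregation rule, and Section 4 presents PRMonoBoost and its convergence. Section 5 gives the lower bound, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

Let $S_n=\{(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)\}\subset\mathbb R^d\times\{-1,+1\}$ be a training sample. Let $S^+$ and $S^-$ be the indices of its positive and negative examples. We assume both are nonempty, since otherwise a constant classifier suffices. Write $[k]=\{1,\dots,k\}$, let $\mathbb I[\cdot]$ be the indicator, and put $\mathcal N_\epsilon(\boldsymbol x)=\{\boldsymbol z:\|\boldsymbol z-\boldsymbol x\|_\infty\le\epsilon\}$. The training adversarial loss of a classifier $H$ is

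$$\hat{\mathcal L}(H)=\frac1n\sum_{i=1}^n\max_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)}\mathbb I[H(\boldsymbol z)\ne y_i].$$

In round $t$, a boosting algorithm chooses a distribution $D_t$ on $[n]$ and receives a base learner $h_t:\mathbb R^d\to\{-1,+1\}$. This may, for example, be the weighted FPRDT tree of Guo et al. (2022). Its *edge* is

$$\gamma_t=\frac12-\sum_{i=1}^nD_t(i)\max_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)}\mathbb I[h_t(\boldsymbol z)\ne y_i].$$

The weak learning assumption says that $\gamma_t\ge\gamma>0$ whatever $D_t$ is chosen. After $T$ rounds the algorithm outputs $H=f(h_1,\dots,h_T)$ for some $f:\{-1,+1\}^T\to\{-1,+1\}$.

We write $\mathrm{Ent}$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all in nats, and use their standard properties (Cover & Thomas, 2006). For Bernoulli distributions, Pinsker's inequality and the $\chi^2$ bound give

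$$2(p-p')^2\le \mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.\tag{1}$$

## 3. Provably Robust Monotone Aggregation

For $i\in S^+$ and $j\in S^-$, record the least favorable output of $h_t$ by

$$a_t(i)=\mathbb I\Big[\min_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_i)}h_t(\boldsymbol z)=1\Big],\qquad b_t(j)=\mathbb I\Big[\max_{\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_j)}h_t(\boldsymbol z)=1\Big].$$

We call $(a_t(i))_{t\le T}$ and $(b_t(j))_{t\le T}$ the *profiles* of the examples. The *conflict graph* after round $t$ consists of the pairs on which no base learner has been robustly correct at both ends:

$$E_t=\{(i,j)\in S^+\times S^-:\ a_s(i)\le b_s(j)\text{ for all }s\le t\}.\tag{2}$$

Let $C$ be a minimum vertex cover of $E_T$, and define

$$H(\boldsymbol z)=+1\iff\text{some }i\in S^+\setminus C\text{ has }h_t(\boldsymbol z)=+1\text{ for all }t\text{ with }a_t(i)=1.\tag{3}$$

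This is a monotone DNF formula in $h_1,\dots,h_T$ with at most $n$ terms. By monotonicity, any labeled example is certified robust if the formula returns its label on its profile. Computing the profile takes one traversal of each tree.

**Theorem 3.1.** *If the largest matching in $E_T$ has size $M$, then the classifier in Eqn. (3) satisfies $\hat{\mathcal L}(H)\le M/n$.*

The proof is in Appendix A. The task of boosting is therefore to destroy all large matchings in few rounds.

**Comparisons with previous work**

The idea of boosting on a graph of unseparated pairs is due to Alon et al. (2023). Matchings and vertex covers have also been used to measure distance to monotonicity (Fischer et al., 2002) and optimal adversarial loss (Bhagoji et al., 2019; Yang et al., 2020). Theorem 3.1 is a routine use of these ideas.

Without perturbations, one may discard every pair whose profiles differ, and the graph becomes a disjoint union of complete bipartite graphs. This is invalid under perturbations. If $h_1$ takes both values on each of two oppositely labeled balls, the two profiles differ, yet no function of $h_1$ is robustly correct on both examples. We must therefore keep conflicts whose two ends have different histories. This is the main difficulty in the next section.

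## 4. Provably Robust Monotone Boosting

Fix a parameter $\beta\in(0,1/4]$ and set

$$\ell=\ln(4/\beta),\qquad R=14\ell,\qquad c=6/R^2,\qquad \eta=\beta/R.$$

We also allow $\beta=0$, with $c=\eta=0$.

Given a distribution $\pi$ on $E_t$, draw a pair $Z=(Z^+,Z^-)\sim\pi$. We observe its two profiles through noise that is independent of $Z$ and independent across the rounds $s\le t$.

- With probability $1-c$, both coordinates are erased: $u_s=v_s=\perp$.
- Otherwise, $u_s=a_s(Z^+)\oplus\xi_s$ and $v_s=b_s(Z^-)\oplus\xi'_s$, where $\xi_s\sim\mathrm{Ber}(1/4)$. The bit $\xi'_s$ is set equal to $\xi_s$ with probability $1-\beta$, and is a fresh $\mathrm{Ber}(1/4)$ bit with probability $\beta$.

Write $U_t=(u_1,\dots,u_t)$ and $V_t=(v_1,\dots,v_t)$, and define the potential

$$\begin{aligned}\Psi_t(\pi)={}&\mathrm{Ent}(Z^+)+\mathrm{Ent}(Z^-)-4\beta^2\big[I(Z;U_t)+I(Z;V_t)\big]\\&+\beta\big[I(Z;V_t\mid U_t)+I(Z;U_t\mid V_t)\big].\end{aligned}\tag{4}$$

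The entropies are large when $\pi$ is spread over a large matching. The first bracket accounts for the part of a new base learner that cannot be predicted from earlier ones. The second bracket controls the predictable part, and also limits how much the predictions at the two ends of a conflict can disagree.

**Algorithm 1** Provably Robust Monotone Boosting (PRMonoBoost)

> **Input:** Sample $S_n$, number of rounds $T$, perturbation size $\epsilon$, parameter $\beta$
>
> **Initialize:** $E_0=S^+\times S^-$
>
> **for** $t=1$ **to** $T$ **do**
> 1. Let $\pi_{t-1}$ maximize $\Psi_{t-1}$ over the distributions on $E_{t-1}$.
> 2. Let $D_t$ be the average of the two marginals of $\pi_{t-1}$.
> 3. Obtain a base learner $h_t$ for the weights $D_t$.
> 4. Compute $E_t$ by Eqn. (2), and leave the loop if it is empty.
>
> **Return:** The classifier $H$ of Eqn. (3) for the last conflict graph

The potential is concave. Appendix D shows that the weights can be approximated in randomized polynomial time, with no calls to the base learning algorithm. Our main result is the following.

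**Theorem 4.1.** *Run PRMonoBoost with $\beta\in[0,1/4]$, and suppose that $\gamma_t\ge0$ in every round. If the conflict graph becomes empty, then $\hat{\mathcal L}(H)=0$. Otherwise,*

$$\hat{\mathcal L}(H)\le\frac12\,K^{4\beta^2}\exp\Big(-\sum_{t=1}^T\max\big\{2(1-2\beta)\gamma_t^2,\ \eta\gamma_t\big\}\Big),$$

*where $\eta=\beta/(14\ln(4/\beta))$ and $K\le n$ is the number of distinct profiles in $S_n$.*

The proof is in Appendix B and applies to arbitrary nonempty perturbation sets. Taking $\beta=0$ gives $\frac12\exp(-2\sum_t\gamma_t^2)$, which recovers the bound of Guo et al. (2022). For $\beta>0$, the gain $\eta\sum_t\gamma_t$ is almost linear in $\beta$, while the price $4\beta^2\ln K$ is quadratic. Balancing the two gives the faster rate.

**Corollary 4.2.** *Let $\alpha\in(0,1)$, $L=\ln(1/\alpha)$ and $\kappa\ge\max\{L,\ln K\}$, and take $\beta=\frac14\sqrt{L/\kappa}$. In the setting of Theorem 4.1, we have $\hat{\mathcal L}(H)\le\alpha/2$ as soon as*

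$$\sum_{t=1}^T\gamma_t\ \ge\ 70\sqrt{\kappa L}\;\ln\big(16\sqrt{\kappa/L}\big).$$

For $\alpha\ge1/n$ we may always take $\kappa=\ln n$. Solving for $\alpha$ shows that, under the weak learning assumption and for $1\le\gamma T\le\ln n$, a suitable $\beta$ gives

$$\hat{\mathcal L}(H)\le\exp\Big(-\Omega\Big(\frac{\gamma^2T^2}{\ln n\,(\ln\ln n)^2}\Big)\Big).$$

For decision trees, the dependence on $n$ can be removed.

**Corollary 4.3.** *Suppose that every $h_t$ is an axis-aligned decision tree with at most $m$ leaves. Then $K\le K_0=(1+2mT/d)^d$. Under the weak learning assumption, training adversarial loss $\alpha$ is therefore reached within*

$$T=\tilde O\big((\sqrt{dL}+L)/\gamma\big)$$

*rounds for every $n$, where $\tilde O$ hides logarithms of $m,d,L$ and $1/\gamma$. If $S_n$ is drawn i.i.d., then with probability at least $1-\delta$ the population adversarial loss of $H$ is at most*

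$$\hat{\mathcal L}(H)+O\Big(\sqrt{\big(K_0+mT\ln(nd)+\ln(1/\delta)\big)/n}\Big).$$

Both corollaries are proved in Appendix C. The last bound is exponential in $d$, but it shows that the saving in rounds carries over to test data as $n$ grows.

**Comparisons with previous work**

Montasser et al. (2019), Abernethy et al. (2021) and Guo et al. (2022) boost the adversarial loss by voting. For constant $\alpha$ and $n$ polynomial in $1/\gamma$, Corollary 4.2 reduces the $O(1/\gamma^2)$ rounds of PRAdaBoost to $\tilde O(1/\gamma)$. Each algorithm measures edges under its own weights, so the comparison is between guarantees under the same weak learning assumption.

Alon et al. (2023) do not treat perturbations, although their counting argument extends directly to Eqn. (2) and gives $O(\ln n/\gamma)$ rounds. Corollary 4.2 recovers this order at $\alpha=1/n$, and is asymptotically smaller whenever $\ln(1/\alpha)=o(\ln n)$. For example, if $\ln n=1/\gamma$ and $\alpha$ is constant, both earlier bounds have order $\gamma^{-2}$, while ours is $\tilde O(\gamma^{-3/2})$. The counting in Corollary 4.3 parallels their use of the dual VC dimension.

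Other recent results concern different assumptions or resources. Blum et al. (2022) start from accurate learners that are sometimes robust at twice the radius. Prairie & Tan (2026) save rounds for concept classes closed under XOR. Montasser (2026) and Hanneke & Shaeiri (2026) study the sample complexity of robustly learning VC classes.

Entropy potentials appear in boosting in Kearns & Mansour (1999) and Kivinen & Warmuth (1999), and in matching under deletions in Chen et al. (2025). One term of our analysis is the transfer entropy of Schreiber (2000). To our knowledge, the coupled noisy profiles and the potential in Eqn. (4) are new.

## 5. Lower Bound for Robust Boosting

The next theorem shows that $\gamma^2T$ and $\gamma^2T^2/\ln n$ are the right terms in the exponent.

**Theorem 5.1.** *Let $\epsilon\ge0$, $\gamma\in(0,1/8]$, $n\ge(16/\gamma)^2$ and $1\le T\le\ln n/(64\gamma)$. There are a sample $S_n$ and an adaptive base learning procedure, always returning a decision tree with edge at least $\gamma$, with the following property. For every choice of the weights and every aggregation rule $f$,*

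$$\hat{\mathcal L}\big(f(h_1,\dots,h_T)\big)\ge\frac1{32}\exp\Big(-10\gamma^2T-\frac{80\gamma^2T^2}{\ln n}\Big).$$

*Consequently, for such $\gamma$ and $n$, guaranteeing loss at most $\alpha\in[1/n,2^{-10}]$ requires at least $\frac1{64}\min\{L/\gamma^2,\ \sqrt{L\ln n}/\gamma\}$ rounds, where $L=\ln(1/\alpha)$.*

The proof is in Appendix E. It runs a finite version of the independent-errors construction of Freund (1995) on many disjoint groups of examples. Together with Section 4, it determines the optimal number of rounds up to a factor $O(\ln(2\ln n/L))$. This factor is at most $O(\ln\ln n)$, and is constant when $\alpha\le n^{-\Omega(1)}$.

## 6. Conclusion

Monotone aggregation keeps the tree-by-tree certificates of robust boosting and allows faster, nearly optimal convergence. The result is theoretical: its constants are large, and a round costs polynomial time, compared with $O(n\log n)$ for PRAdaBoost. It remains open whether the factor $\ln\ln n$ can be removed, and whether the weights can be computed in nearly linear time.

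## A. Proof of Theorem 3.1

By König's theorem, a minimum vertex cover of a bipartite graph has the size of a maximum matching, so $|C|=M$. It suffices to show that every example outside $C$ is robustly correct.

For $i\in S^+\setminus C$, the index $i$ itself witnesses Eqn. (3) at every point of $\mathcal N_\epsilon(\boldsymbol x_i)$.

For $j\in S^-\setminus C$, suppose that $H(\boldsymbol z)=+1$ at some $\boldsymbol z\in\mathcal N_\epsilon(\boldsymbol x_j)$, with witness $i\notin C$. Then $a_t(i)=1$ implies $h_t(\boldsymbol z)=+1$, and hence $b_t(j)=1$. Thus $(i,j)\in E_T$ is not covered by $C$, a contradiction. □

## B. Proof of Theorem 4.1

For distributions $\pi$ and $\pi'$ of $Z$, let $P_O$ and $P'_O$ denote the resulting laws of a random variable $O$.

**Lemma B.1.** *The function $\Psi_t$ is concave. If $\pi$ maximizes it over the distributions on $E_t$, then every distribution $\pi'$ on $E_t$ satisfies*

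$$\Psi_t(\pi)-\Psi_t(\pi')\ge(1-2\beta)\Delta_1+2\beta\Delta_2,$$

*where $\Delta_1=\mathrm{KL}(P'_{Z^+}\|P_{Z^+})+\mathrm{KL}(P'_{Z^-}\|P_{Z^-})$ and $\Delta_2=\mathrm{KL}(P'_{U_t,V_t}\|P_{U_t,V_t})$.*

*Proof.* Drop the subscript $t$. By the chain rule,

$$\Psi=I(Z;Z^+)+I(Z;Z^-)-(\beta+4\beta^2)\big[I(Z;U)+I(Z;V)\big]+2\beta I(Z;U,V).\tag{5}$$

Take any $\pi,\pi'$ and $x\in(0,1)$. Let $Q\sim\mathrm{Ber}(x)$, and draw $Z$ from $\pi'$ if $Q=1$ and from $\pi$ otherwise. Each observation $O$ in Eqn. (5) is generated from $Z$ by a fixed channel, so $I(Z;O)=I(Q;O)+I(Z;O\mid Q)$. Hence

$$\begin{aligned}&\Psi((1-x)\pi+x\pi')-(1-x)\Psi(\pi)-x\Psi(\pi')\\&\quad=I(Q;Z^+)+I(Q;Z^-)-(\beta+4\beta^2)\big[I(Q;U)+I(Q;V)\big]+2\beta I(Q;U,V)\\&\quad\ge(1-2\beta)\big[I(Q;Z^+)+I(Q;Z^-)\big]+2\beta I(Q;U,V).\end{aligned}$$

The inequality uses $4\beta^2\le\beta$ and data processing along $Q\to Z^+\to U$ and $Q\to Z^-\to V$. The last line is nonnegative, which proves concavity.

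If $\pi$ is a maximizer, the first line is at most $x(\Psi(\pi)-\Psi(\pi'))$. Moreover,

$$I(Q;O)\ge x\,\mathrm{KL}\big(P'_O\,\|\,(1-x)P_O+xP'_O\big).$$

Divide by $x$ and let $x\to0$. □

**Lemma B.2.** *Let $p,p'$ be distributions on a finite set, let $|g|\le1$, and let $x>0$. Then*

$$\mathbb E_p\,g-\mathbb E_{p'}\,g\le(1+1/x)\,\mathrm{KL}(p'\|p)+x\,\mathbb E_{p'}\,g^2.$$

*Proof.* Put $w=\sqrt p-\sqrt{p'}$. Pointwise,

$$g\,(p-p')=gw^2+2g\sqrt{p'}\,w\le(1+1/x)w^2+xg^2p'.$$

Sum this inequality and use $\sum w^2=2(1-\sum\sqrt{pp'})\le-2\ln\sum\sqrt{pp'}\le\mathrm{KL}(p'\|p)$. The last step is Jensen's inequality. □

Now fix $\beta>0$, a round $t$, and a distribution $\pi'$ on $E_t\subseteq E_{t-1}$. Abbreviate

$$a=a_t(Z^+),\quad b=b_t(Z^-),\quad U=U_{t-1},\quad V=V_{t-1},\quad u=u_t,\quad v=v_t.$$

Unmarked expectations are taken under $\pi'$. Define the predictions

$$A=\mathbb E[a\mid U],\quad B=\mathbb E[b\mid V],\quad \bar A=\mathbb E[a\mid U,V],\quad\bar B=\mathbb E[b\mid U,V],$$

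and the quantities

$$q=\mathbb E(a-A)^2+\mathbb E(b-B)^2,\qquad\theta=\mathbb E(\bar A-A)^2+\mathbb E(\bar B-B)^2,\qquad\sigma=\mathbb E\,\mathbb I[a\ne b].$$

**Lemma B.3.** *We have*

$$\Psi_{t-1}(\pi')-\Psi_t(\pi')\ge4\eta^2q+\frac{3\eta}{R}\theta-\frac67\eta\sigma.$$

*Proof.* Given $Z$, the pair $(u,v)$ is independent of $(U,V)$. Therefore

$$I(Z;u\mid U)=I(Z,V;u\mid U)=I(V;u\mid U)+I(Z;u\mid U,V).$$

Together with the chain rule, this gives

$$\begin{aligned}I(Z;V,v\mid U,u)-I(Z;V\mid U)&=I(Z;u,v\mid U,V)-I(Z;u\mid U)\\&=I(Z;v\mid U,V,u)-I(V;u\mid U).\end{aligned}$$

The same identity holds with the two ends exchanged. Hence

$$\begin{aligned}\Psi_{t-1}(\pi')-\Psi_t(\pi')={}&4\beta^2\big[I(Z;u\mid U)+I(Z;v\mid V)\big]\\&+\beta\big[I(V;u\mid U)+I(U;v\mid V)\big]\\&-\beta\big[I(Z;v\mid U,V,u)+I(Z;u\mid U,V,v)\big].\end{aligned}\tag{6}$$

We bound the first term of each bracket. The second terms obey the symmetric bounds, because $(\xi_t,\xi'_t)$ is exchangeable.

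Round $t$ is not erased with probability $c$, independently of $(Z,U,V)$. On this event, the probability that $u=1$ is $1/4+a/2$ given $Z$, is $1/4+\bar A/2$ given $(U,V)$, and is $1/4+A/2$ given $U$. Eqn. (1) yields

$$I(Z;u\mid U)\ge\frac c2\,\mathbb E(a-A)^2,\qquad I(V;u\mid U)\ge\frac c2\,\mathbb E(\bar A-A)^2.\tag{7}$$

For the third bracket, $I(Z;v\mid U,V,u)$ is at most the expected relative entropy of the law of $v$ given $(Z,U,V,u)$ with respect to any reference law that depends only on $(U,V,u)$. If $u=\perp$, use the point mass at $\perp$, which contributes zero. Otherwise, writing $\delta_w$ for a point mass, the true law and our reference law are respectively

$$(1-\beta)\,\delta_{u\oplus a\oplus b}+\beta\,\mathrm{Ber}(1/4+b/2)\qquad\text{and}\qquad(1-\beta)\,\delta_u+\beta\,\mathrm{Ber}(1/4+A/2).$$

If $a=b$, joint convexity and Eqn. (1) bound their relative entropy by

$$\beta\cdot\frac{(a-A)^2/4}{3/16}=\frac43\beta(a-A)^2.$$

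If $a\ne b$, it is at most $\ln(4/\beta)=\ell$, because the reference law gives each bit probability at least $\beta/4$. Thus

$$I(Z;v\mid U,V,u)\le c\Big(\frac43\beta\,\mathbb E(a-A)^2+\ell\sigma\Big).\tag{8}$$

Substituting Eqns. (7) and (8) and their symmetric versions into Eqn. (6) gives the lower bound

$$\frac23c\beta^2q+\frac{c\beta}2\theta-2c\beta\ell\sigma.$$

This is the stated bound, since $c=6/R^2$, $\beta=\eta R$ and $R=14\ell$. □

**Lemma B.4.** *Suppose that $E_t\ne\emptyset$ and $\gamma_t\ge0$, and let $\pi_t$ maximize $\Psi_t$ over the distributions on $E_t$. Then*

$$\Psi_{t-1}(\pi_{t-1})-\Psi_t(\pi_t)\ge2\max\{2(1-2\beta)\gamma_t^2,\ \eta\gamma_t\}.$$

*Proof.* Maximizers exist by continuity and compactness. Put $\pi=\pi_{t-1}$ and $\pi'=\pi_t$, and call the left side $F$. Assume first that $\beta>0$. Lemma B.1 at time $t-1$ and Lemma B.3 give

$$F\ge(1-2\beta)\Delta_1+2\beta\Delta_2+4\eta^2q+\frac{3\eta}R\theta-\frac67\eta\sigma.\tag{9}$$

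The weighted adversarial error of $h_t$ is $\frac12(1-\mathbb E_\pi a)+\frac12\mathbb E_\pi b$, so $\mathbb E_\pi(a-b)=2\gamma_t$. On $E_t$ we have $a\le b$, so $\mathbb E_{\pi'}(a-b)=-\sigma$. Hence

$$2\gamma_t+\sigma=\mathbb E_\pi(a-b)-\mathbb E_{\pi'}(a-b).\tag{10}$$

*The linear bound.* Every value of $U$, and every value of $V$, has positive probability under $\pi'$. We may therefore regard $A$ and $B$ as fixed functions of $U$ and $V$ and evaluate them under $\pi$ as well. Decompose

$$a-b=(a-A)+(B-b)+(A-B).$$

The three terms lie in $[-1,1]$ and are functions of $(Z^+,U)$, $(Z^-,V)$ and $(U,V)$ respectively. The law of $U$ given $Z^+$ does not depend on the distribution of $Z$, so

$$\mathrm{KL}(P'_{Z^+,U}\|P_{Z^+,U})=\mathrm{KL}(P'_{Z^+}\|P_{Z^+}),$$

and likewise for $(Z^-,V)$.

Apply Lemma B.2 with $x=4\eta$ to the first two terms and with $x=1/R$ to the third. After multiplication by $\eta$, Eqn. (10) gives

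$$\eta(2\gamma_t+\sigma)\le\Big(\eta+\frac14\Big)\Delta_1+4\eta^2q+\eta(1+R)\Delta_2+\frac\eta R\,\mathbb E(A-B)^2.\tag{11}$$

By Jensen's inequality, $\mathbb E(\bar A-\bar B)^2\le\mathbb E(a-b)^2=\sigma$. Writing $A-B=(A-\bar A)+(\bar A-\bar B)+(\bar B-B)$, we obtain

$$\mathbb E(A-B)^2\le3(\theta+\sigma).$$

Since $R\ge14\ln16>21$ and $\beta\le1/4$, we have

$$\eta+\tfrac14\le\tfrac12\le1-2\beta,\qquad\eta(1+R)\le2\beta,\qquad3/R\le\tfrac17.$$

Comparing Eqn. (11) with Eqn. (9) now gives $\eta(2\gamma_t+\sigma)\le F+\frac67\eta\sigma+\frac17\eta\sigma$. The terms in $\sigma$ cancel, and $F\ge2\eta\gamma_t$.

*The quadratic bound.* If $\gamma_t\le\eta/2$, then $F\ge2\eta\gamma_t\ge4\gamma_t^2$. In general, Pinsker's inequality and Eqn. (10) give

$$\Delta_1\ge2(\mathbb E_\pi a-\mathbb E_{\pi'}a)^2+2(\mathbb E_\pi b-\mathbb E_{\pi'}b)^2\ge(2\gamma_t+\sigma)^2\ge4\gamma_t^2+4\gamma_t\sigma.\tag{12}$$

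For $\gamma_t>\eta/2$, Eqn. (9) and $1-2\beta\ge1/2$ then yield

$$F\ge4(1-2\beta)\gamma_t^2+(2\gamma_t-\eta)\sigma\ge4(1-2\beta)\gamma_t^2.$$

Finally, if $\beta=0$, then $\Psi_t(\pi')=\Psi_{t-1}(\pi')$, and Eqns. (10) and (12) still hold. Lemma B.1 gives $F\ge\Delta_1\ge4\gamma_t^2$. □

*Proof of Theorem 4.1.* If the conflict graph becomes empty, apply Theorem 3.1. Otherwise, let $\pi^*$ be uniform on a maximum matching of $E_T$, of size $M\ge1$.

Under $\pi^*$, both entropies in Eqn. (4) equal $\ln M$. The law of $U_T$ depends on $Z$ only through the profile of $Z^+$, so $I(Z;U_T)\le\ln K$. Likewise $I(Z;V_T)\le\ln K$. The last bracket in Eqn. (4) is nonnegative. Hence

$$\Psi_T(\pi_T)\ge\Psi_T(\pi^*)\ge2\ln M-8\beta^2\ln K.$$

At the start, $\Psi_0(\pi_0)\le\ln|S^+|+\ln|S^-|\le2\ln(n/2)$. Summing Lemma B.4 over $t\in[T]$ and dividing by two gives

$$\ln M\le\ln\frac n2+4\beta^2\ln K-\sum_{t=1}^T\max\{2(1-2\beta)\gamma_t^2,\ \eta\gamma_t\}.$$

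Theorem 3.1 completes the proof. □

## C. Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* The choice of $\beta$ gives

$$4\beta^2\ln K\le \frac L4,\qquad\eta=\frac{\sqrt{L/\kappa}}{56\ln(16\sqrt{\kappa/L})}.$$

The hypothesis implies $\eta\sum_t\gamma_t\ge5L/4$. Theorem 4.1 therefore gives $\hat{\mathcal L}(H)\le e^{-L}/2$. □

*Proof of Corollary 4.3.* Suppose that the trees use $k_l$ thresholds on feature $l$, so that $\sum_lk_l\le mT$. These thresholds cut $\mathbb R^d$ into cells $\prod_l(\tau_l,\tau'_l]$ on which every tree is constant. The ball $\mathcal N_\epsilon(\boldsymbol x)$ meets such a cell exactly when $\tau_l-\epsilon<x_l\le\tau'_l+\epsilon$ for all $l$.

The set of cells met is thus determined by at most $2mT$ tests of the form $x_l\le\tau\pm\epsilon$. By the AM–GM inequality, these tests have at most $\prod_l(1+2k_l)\le K_0$ joint outcomes. A profile is a function of the outcome and the label, so there are at most $K_0$ profiles of each label.

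To count both labels together, note that a tree with at most $m$ leaves has at most $m-1$ thresholds, so $\sum_lk_l\le(m-1)T$. The count for both labels is therefore at most $2(1+2(m-1)T/d)^d$ and also at most $2^T$. Only the count per label enters the proof of Theorem 4.1, through the bounds on $I(Z;U_T)$ and $I(Z;V_T)$. In this corollary we accordingly take $K$ to be the larger of the two per-label counts, for which Theorem 4.1 holds unchanged and $K\le K_0$.

Apply Corollary 4.2 with $\kappa=\max\{L,\ d\ln(1+2mT/d)\}$. Since $\kappa$ grows only logarithmically in $T$, its condition holds for some $T=\tilde O((\sqrt{dL}+L)/\gamma)$.

The adversarial loss of any $f(h_1,\dots,h_T)$ at $(\boldsymbol x,y)$ is also a function of the outcome and the label. On $N$ points, each test has at most $d(N+1)$ behaviors. The class of all these losses therefore has growth function $\Pi(N)\le(d(N+1))^{2mT}4^{K_0}$. By Vapnik & Chervonenkis (1971), with probability at least $1-\delta$, empirical and population means differ uniformly by $O(\sqrt{(\ln\Pi(2n)+\ln(1/\delta))/n})$. This is the stated bound. □

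## D. Computation of the Weights

**Lemma D.1.** *Let $\beta>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, one can compute weights within total variation distance $\zeta$ of $D_t$, using a number of real operations polynomial in $n$, $t$, $1/\zeta$ and $\ln(1/\beta)$.*

*Proof.* The values of $\Psi_{t-1}$ lie in an interval of length $4\ln n$. Restrict it to mixtures that give weight $\omega=\zeta^3/(8\ln n)$ to the uniform distribution on $E_{t-1}$. By concavity, this lowers the maximum by at most $\zeta^3/2$. All probabilities are now at least $\omega/n^2$, so the partial derivatives of the two entropies are explicit and of size $O(\ln(n/\omega))$.

Let $W$ be the channel from $Z$ to one of the three noisy observations $O$ in Eqn. (5). Up to a constant independent of $z$,

$$\frac{\partial I(Z;O)}{\partial\pi(z)}=\mathbb E_{o\sim W(\cdot\mid z)}\ln\frac{W(o\mid z)}{\sum_{z'}\pi(z')W(o\mid z')}.$$

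The channel is a product over rounds, so it can be sampled and evaluated in polynomial time. Given that a round is not erased, each of its outcomes has probability at least $\beta/16$ under every $z$. The logarithm is therefore at most $t\ln(16/\beta)$ in absolute value. One sample per pair $z$ gives an unbiased gradient estimate of polynomially bounded norm.

After $N$ steps, projected stochastic gradient ascent with averaging has expected optimality gap of order at most the diameter times the gradient bound, divided by $\sqrt N$ (Nemirovski et al., 2009). Polynomially many steps thus make the expected total gap at most $\zeta^3$. By Markov's inequality, the gap is at most $\zeta^2$ with probability at least $1-\zeta$. Lemma B.1 and Pinsker's inequality then place both marginals within total variation distance $\zeta$ of those of $\pi_{t-1}$. □

A base learner with edge $\gamma$ under the approximate weights has edge at least $\gamma-\zeta$ under $D_t$. Taking $\zeta\le\gamma/2$, Theorem 4.1 applies with $\gamma_t\ge\gamma/2$, except with probability at most $T\zeta$.

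## E. Proof of Theorem 5.1

Place the examples at the points $(2\epsilon+1)i$, $i\in[n]$, of a coordinate axis, with $\lfloor n/2\rfloor$ of them positive. Their balls are disjoint, so any assignment of predictions is realized by a decision tree that is constant on each ball. Set

$$r=\lfloor(\ln n)/2\rfloor,\qquad G=\lceil2T/r\rceil,\qquad g=G\gamma,\qquad m_0=\lfloor n/(2G)\rfloor.$$

Since $r\ge(\ln n)/4$, the assumptions give

$$G\le1+\frac{8T}{\ln n},\qquad g\le\frac14,\qquad m_0\ge\frac n{4G}\ge n\gamma\ge16\sqrt n\ge16\,(8/3)^r.\tag{13}$$

Partition the sample into $G$ groups, each with at least $m_0$ examples of each label.

*The base learner.* Given $D_t$, call one group of largest weight *active*. Its weight is at least $1/G$. Divide it into classes of examples that share their label and all earlier predictions. In a class of size $N$, predict correctly on the $\lceil(1/2+g)N\rceil$ heaviest examples and incorrectly on the rest. Outside the active group, predict one constant, namely the weighted majority label of those examples. The edge is at least $g/G=\gamma$.

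*Errors within a group.* Consider a group that is active in $k\le r$ rounds. For $\boldsymbol w\in\{-1,+1\}^k$, put

$$p_y(\boldsymbol w)=\prod_{s=1}^k(1/2+gyw_s).$$

At least $m_0p_y(\boldsymbol w)-4$ examples of the group have label $y$ and receive the predictions $\boldsymbol w$ in these rounds. This follows by induction, since a class of size $N$ splits into classes of sizes at least $(1/2\pm g)N-1$, and $4(1/2+g)+1\le4$.

In all other rounds the tree is constant on the group. Thus $f(h_1,\dots,h_T)$ is constant on the examples of the group that share $\boldsymbol w$. By the Cauchy–Schwarz inequality and $\sum_{\boldsymbol w}\max\{p_+,p_-\}\le2$,

$$\sum_{\boldsymbol w}\min\{p_+,p_-\}\ge\frac12\Big(\sum_{\boldsymbol w}\sqrt{p_+p_-}\Big)^2=\frac12(1-4g^2)^k.$$

The number of errors in the group is therefore at least

$$\frac{m_0}2(1-4g^2)^k-4\cdot2^k\ge\frac{m_0}4(1-4g^2)^k,$$

where we used $1-4g^2\ge3/4$ and Eqn. (13).

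*Summing over groups.* At least $G/2$ groups are active in at most $2T/G\le r$ rounds. Since $1-x\ge e^{-5x/4}$ on $[0,1/4]$,

$$\hat{\mathcal L}\big(f(h_1,\dots,h_T)\big)\ge\frac1n\cdot\frac G2\cdot\frac{m_0}4\,(1-4g^2)^{2T/G}\ge\frac1{32}\exp(-10G\gamma^2T).$$

The bound on $G$ in Eqn. (13) proves the first claim.

*The number of rounds.* Suppose that $T$ rounds guarantee loss at most $\alpha\in[1/n,2^{-10}]$. If $T>\ln n/(64\gamma)$, then $T\ge\sqrt{L\ln n}/(64\gamma)$, because $L\le\ln n$. Otherwise the first claim gives

$$10\gamma^2T+\frac{80\gamma^2T^2}{\ln n}\ge L-\ln32\ge \frac L2.$$

One of the two terms is at least $L/4$, so $T\ge L/(40\gamma^2)$ or $T\ge\sqrt{L\ln n/320}\,/\gamma$. The stated bound follows in every case. □
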